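\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{The price of learning quantum processes without input control}
\author{Claude}
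\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner who watches a classical-quantum process on random inputs receives one copy of each output state, while a learner who controls the input can obtain many. We ask what this difference costs in agnostic learning of projector-valued classes. For commuting classes the cost does not depend on the dimension. In general it can decide learnability: for every $k$ we construct a class of pure states that is learnable from $k+1$ copies per input and not from $k$. In finite dimension $d$, control can always be removed. A controlled learner with a fixed budget and error $\eps$ yields an uncontrolled one with error just above $\eps$ and $O(\log d)$ samples, whatever the size of the class and of the input space. If the projectors have bounded rank, or more generally bounded off-diagonal norm, then for every integer $L$ an error just above $L\eps$ requires only $O((\log d)^{1/L})$ samples. We prove that each of these exponents is optimal. The upper bounds treat the missing copies as quantum advice and shorten this advice repeatedly. The lower bounds use superpositions of secret shares.
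\end{abstract}

\maketitle

\section{Introduction}

An experimenter who can set the input $x$ of a process can prepare its output $\rho(x)$ again and again. An observer of a natural process may never see the same input twice. Fanizza, Quek and Rosati~\cite{FQR} developed a learning theory for the observer. They identified the absence of identical copies as the main obstacle, and overcame it for all classes whose covering numbers grow slowly.

Their condition is sufficient for learning, but it does not compare the two situations. Suppose that we know only that a class can be learned with input control. \emph{Can it be learned without, and with how many samples?}

Classically the answer is yes, at almost no cost. Feldman~\cite{Feldman} showed that chosen inputs do not help in distribution-free agnostic learning: one collects random examples and answers the queries of the controlled learner from this record. The argument reads the same label many times, so it does not apply when the label is a quantum state. We show that its conclusion fails too, and we determine how the cost grows with the dimension.

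\subsection{Setting: three ways to access a process}

Let $\X$ be a countable set of inputs. A \emph{source} consists of a distribution $\D$ on $\X$ and a state $\rho(x)$ on a Hilbert space $\Hs$ for each $x$. We denote it by its classical-quantum state
\begin{equation}
\sigma=\sum_x \D(x)\proj{x}\otimes\rho(x),
\end{equation}
and call a copy of $\sigma$ a \emph{sample}. A class $\C$ is a set of projector-valued functions on $\X$. As in~\cite{FQR}, the risk of $h\in\C$ is
\begin{equation}
R_\sigma(h)=1-\E_{x\sim\D}\Tr[\rho(x)h(x)].
\end{equation}
A learner outputs some $h\in\C$. It has \emph{error} $\eps$ if $\E R_\sigma(h)\le\inf_{\C}R_\sigma+\eps$ for every source. We allow arbitrary quantum processing and distinguish three kinds of access.
\begin{itemize}
\item A \textbf{controlled learner} with budget $n$ draws at most $n$ inputs from $\D$ and makes at most $n$ adaptive queries. A query is any $x\in\X$, and the answer is a copy of $\rho(x)$.
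\item A \textbf{$k$-copy learner} with $N$ inputs receives $(x_i,\rho(x_i)^{\otimes k})_{i=1}^N$, with $x_i$ drawn independently from $\D$.
\item A \textbf{passive learner} is a $1$-copy learner. It receives $\sigma^{\otimes N}$, which is the model of~\cite{FQR}.
\end{itemize}

\subsection{Results}

\subsubsection{Identical copies can be indispensable}

\begin{theorem}[Each additional copy helps]\label{th:hier}
For every $k\ge1$ there is a countable class of functions from $\mathbb N$ to rank-one projectors on a separable Hilbert space with the following properties.
\begin{enumerate}
\item For every $0<\eps\le1/2$, some $(k+1)$-copy learner with $(2/\eps)^{O(k)}$ inputs has error $\eps$.
\item No $k$-copy learner, with any fixed number of inputs, has error less than $1$.
\end{enumerate}
\end{theorem}

For $k=1$, this is a class that is learnable at a polynomial rate with input control and is not learnable without it. The $(k+1)$-copy learner measures one copy at a time, and it estimates the risks of all hypotheses. The lower bound allows collective measurements. It holds even if the process belongs to the class, $\D$ is known, and the output may be any state-valued function. The separation therefore also applies to realizable learning of pure states in trace distance.

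\subsubsection{Removing input control in finite dimension}

Our upper bound involves one parameter of the class, which measures how far it is from commuting.

\begin{defn}[Coherence]
A class $\C$ has \emph{coherence at most $r$} if for every $x$ there is an orthonormal basis in which $\sum_{i\ne j}|h(x)_{ij}|^2\le r$ for all $h\in\C$.
\end{defn}

In finite dimension, coherence $0$ means that the hypotheses commute at each input. Projectors of rank at most $r$, or of corank at most $r$, have coherence at most $r$. Every class in dimension $d$ has coherence at most $d$.

\begin{theorem}[Removing input control]\label{th:upper}
Let $\C$ be a class in dimension $d\ge2$ that is closed under pointwise limits and has coherence at most $r$. Suppose that it has a controlled learner with budget $n$ and error $\eps$. For every integer $L\ge1$ and every $0<\gamma\le1/2$, there is a passive learner with error $L\eps+\gamma$ that uses
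\begin{equation}\label{eq:main}
N\le\Big(\frac{nL}{\gamma}\Big)^{O(L^3/\gamma^2)}(\log d)^{1/L}
+\Big(\frac{nL}{\gamma}\Big)^{O(1)}\log(2+r)
\end{equation}
samples. For $L=1$ one can take $N=O(n^2\gamma^{-3}\log d)$, regardless of $r$.
\end{theorem}

The bound does not involve $|\C|$, $|\X|$ or a covering number. If $\C$ is not closed, the theorem applies to its closure, which has the same optimal risk and the same coherence. For $r=0$, already $\lceil 4n/\gamma\rceil$ samples give error $\eps+\gamma$ (Corollary~\ref{cor:comm}).

\subsubsection{The exponents are optimal}

\begin{theorem}[Matching lower bound]\label{th:lower}
Fix an integer $L\ge1$, $0<\eps<1/(L+1)$ and $0<\gamma\le1/2$. There are $n=\mathrm{poly}(L/\gamma)$ and $c>0$ such that, in every sufficiently large dimension $d$, some finite class of projectors of corank $L+1$ has the following properties.
\begin{enumerate}
\item Some $2$-copy learner with $n$ inputs has error $\eps+\gamma$.
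\item No passive learner with at most $c(\log d)^{1/L}$ samples has error less than $(L+1)\eps-(L+1)^2\eps^2-\gamma$.
\end{enumerate}
\end{theorem}

A $2$-copy learner with $n$ inputs is a controlled learner with budget $2n$. We can therefore combine Theorem~\ref{th:upper} with Theorem~\ref{th:lower}, applying the latter at $\eps-\gamma$ for small $\gamma$.

\begin{corollary}[The price of having no input control]\label{cor:price}
Fix an integer $L\ge1$, a bound $r\ge L+1$, errors satisfying
\begin{equation}
L\eps<\eps'<(L+1)\eps-(L+1)^2\eps^2,
\end{equation}
and a sufficiently large budget $n$. Consider all closed classes in dimension $d$ that have coherence at most $r$ and a controlled learner with budget $n$ and error $\eps$. The worst-case number of passive samples needed for error $\eps'$ is $\Theta\big((\log d)^{1/L}\big)$.
\end{corollary}

For small errors and a fixed non-integer ratio $\eps'/\eps>1$, the exponent of $\log d$ is thus the step function $1/\lfloor\eps'/\eps\rfloor$.

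One may also consider a family of classes of bounded coherence that have controlled learners at every accuracy, with budgets independent of $d$. By Theorem~\ref{th:upper}, $(\log d)^{o(1)}$ passive samples then suffice at every fixed accuracy. This cannot be improved to a constant. The finite-dimensional pieces of the class in Theorem~\ref{th:hier} require $\Omega(\log\log d/\log\log\log d)$ samples.

\subsection{Related work}

Learning classical-quantum processes from random inputs was studied by Chung and Lin~\cite{CL} and by Caro~\cite{Caro}. Ref.~\cite{FQR} treats infinite classes in the agnostic setting, building on the threshold search of B\u{a}descu and O'Donnell~\cite{BO}. The tools for finite classes have since improved. Chen, O'Donnell, Pelecanos and Wright~\cite[App.~A]{COPW} select a near-optimal measurement from a list with a number of copies logarithmic in its length, and Refs.~\cite{JHL,GPSTW} give dimension-free shadow tomography. These bounds depend on the cardinality, covering numbers or a combinatorial dimension of the class, and they make no use of a controlled learner. The classes of Theorem~\ref{th:lower}, for example, have $\log|\C|=\Theta((\log d)^{1+1/L})$.

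The closest antecedent of our question is Feldman's theorem~\cite{Feldman}, and Lemma~\ref{lem:copies} adapts his reduction. Repeated noisy observations of one example can be necessary in classical learning when the loss is nonlinear in the noisy quantity~\cite{CSS}. Our loss is linear in $\rho(x)$, and Corollary~\ref{cor:comm} excludes a classical separation.

Hierarchies in a number of copies are known for quantum memory~\cite{CCHL,YLD,NTGK}. There the same state is always available, and the restriction is on how many copies are measured together. Here all measurements are allowed, and the restriction is on how often a state recurs. Gambs~\cite{Gambs} and P\'erez-Guijarro~\cite{PG} consider several copies per example in the opposite model, with quantum inputs and classical labels. We know of no earlier separation, or general reduction, between controlled and passive learning of projector-valued classes.

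Several of our tools are borrowed. The combination of minimax, the chain rule and recovery maps follows~\cite{COPW,JHL}; Lemma~\ref{lem:discard} is that argument with quantum advice in place of a classical index. We also use Frenkel's formula for relative entropy~\cite{Frenkel,HT}, the CountSketch map~\cite{CCF}, an increment argument in the style of weak regularity~\cite{FK}, and Shamir's secret sharing~\cite{Shamir}. The new ingredients are the procedure that shortens the advice (Proposition~\ref{prop:shorten}) and the two classes of Section~\ref{sec:classes}.

\subsection{Technical overview}

\subsubsection{Removing control (summary of Sections~\ref{sec:copies} and~\ref{sec:remove})}

A controlled learner can be simulated from identical copies at a few random inputs. We regard these copies as $S=O(\log d)$ qubits of advice. Advice of length $S$ can be replaced by $O(S)$ further samples, which settles the case $L=1$.

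With only $K\ll S$ further samples, the advice cannot be replaced. However, it then carries only $S/K$ units of information about the next sample. We use this to find a subspace of dimension $e^{O(S/K)}$, for bounded coherence, outside of which the output state can be dephased without changing the relevant risks. The subspace is specified by quantum data, and we never need a classical description of it. The dephased part of a state can be measured and copied. The part inside the subspace can be prepared from a random sketch of $O(S/K)$ qubits. We run the controlled learner on these synthetic copies, with the sketches as the new advice.

This step divides the length of the advice by about $K$, and adds $\eps$ to the error. It changes the number of samples from $t$ to $O(t+K)$, rather than to $O(tK)$. After $L-1$ steps with $K\approx(\log d)^{1/L}$, the advice is short enough to be replaced.

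\subsubsection{Lower bounds (summary of Section~\ref{sec:classes})}

Our hypotheses are built from uniform superpositions of secret shares. Several shares at the same input reveal the secret, while shares at different inputs do not. A classical source in the agnostic setting could defeat a learner with several copies by returning the same share every time. A quantum source cannot do so and still overlap with the superposition. For Theorem~\ref{th:lower} we stack $L+1$ levels, each worth $\eps$ in risk, and let each level share the keys of the levels below it. A $2$-copy learner loses only the highest level present in the source. A passive learner loses all of them.

\subsection{Outlook}

Three questions remain open. First, when the coherence is polynomial in $d$, the second term of Eq.~\eqref{eq:main} is of order $\log d$. For such classes we have determined the worst case only for $L=1$, and we do not know whether that term can be removed. Second, our passive learner comes from a minimax theorem and is not computationally efficient. Third, the prefactor in Eq.~\eqref{eq:main} is large. If it could be made polynomial, then for classes of bounded coherence that are learnable with control at a polynomial rate, the price would be polynomial in $\log\log d$.

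\section{Preliminaries}

\subsection{Notation}

Logarithms and entropies are in base $e$ unless indicated, and $[m]=\{1,\dots,m\}$. Registers are written in sans serif. A sample occupies registers $\mathsf{XH}$, where $\mathsf X$ holds the input. An \emph{effect} is an operator $0\le E\le\id$. We write $Y_+$ for the positive part of a Hermitian operator or real number, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1$ for the trace norm. Identity tensor factors are omitted, and an operator-valued function $h$ is identified with $\sum_x\proj x\otimes h(x)$.

\subsection{Entropy and recovery}

All registers in this subsection are finite-dimensional.

\begin{fact}[Chain rule]\label{f:chain}
Suppose that $\dim\mathsf A\le e^S$ and that $\mathsf A$ is separable from $\mathsf{CB}_1\cdots\mathsf B_K$. Then $I(\mathsf A:\mathsf B_{j+1}|\mathsf{CB}_1\cdots\mathsf B_j)\le S/K$ for some $0\le j<K$.
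\end{fact}

Indeed, these terms sum to $H(\mathsf A|\mathsf C)-H(\mathsf A|\mathsf{CB}_1\cdots\mathsf B_K)$, and the last entropy is nonnegative by separability.

\begin{fact}[Fawzi and Renner~\cite{FR}]\label{f:FR}
For every state $\xi_{\mathsf{ACB}}$ there is a channel $\mathcal R$ from $\mathsf C$ to $\mathsf{AC}$ such that
$\frac12\|\xi_{\mathsf{ACB}}-\mathcal R(\xi_{\mathsf{CB}})\|_1\le\sqrt{I(\mathsf A:\mathsf B|\mathsf C)}$.
\end{fact}

This is their bound $F\ge e^{-I/2}$ on the root fidelity, combined with the Fuchs--van de Graaf inequality.

\begin{fact}[Integral formula]\label{f:int}
For a state $\xi_{\mathsf{AYH}}$ and real $u$, let
\begin{equation}
f_{\mathsf A}(u)=\Tr(\xi_{\mathsf{AYH}}-e^{-u}\xi_{\mathsf{AY}}\otimes\id_{\mathsf H})_+,\qquad
f(u)=\Tr(\xi_{\mathsf{YH}}-e^{-u}\xi_{\mathsf{Y}}\otimes\id_{\mathsf H})_+ .
\end{equation}
Then $f_{\mathsf A}\ge f$, and $\int_{-\infty}^\infty(f_{\mathsf A}-f)\,du=I(\mathsf A:\mathsf H|\mathsf Y)$.
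\end{fact}

\begin{proof}
The inequality follows from $\Tr Y_+=\max_{0\le E\le\id}\Tr[EY]$. Frenkel's formula~\cite{Frenkel}, in the form given in~\cite{HT}, states that for states $\xi,\tau$,
\begin{equation}
D(\xi\|\tau)=\int_1^\infty\Big(\frac{\Tr(\xi-s\tau)_+}{s}+\frac{\Tr(\tau-s\xi)_+}{s^2}\Big)ds .
\end{equation}
Substituting $s\to1/s$ in the second term gives
\begin{equation}
D(\xi\|\tau)=\int_0^\infty\big[\Tr(\xi-s\tau)_+-(1-s)_+\big]\frac{ds}{s}.
\end{equation}
Let $d=\dim\mathsf H$. Apply this to both terms of
$I(\mathsf A:\mathsf H|\mathsf Y)=D(\xi_{\mathsf{AYH}}\|\xi_{\mathsf{AY}}\otimes\id/d)-D(\xi_{\mathsf{YH}}\|\xi_{\mathsf Y}\otimes\id/d)$,
and set $s=de^{-u}$.
\end{proof}

\subsection{Elementary facts about pure states}

\begin{fact}\label{f:gram}
If unit vectors $v_1,\dots,v_M$ satisfy $|\langle v_i|v_j\rangle|\le c$ for $i\ne j$, then $\sum_i\proj{v_i}\le(1+Mc)\id$.
\end{fact}

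This is the row-sum bound on the norm of their Gram matrix.

\begin{fact}[\cite{Nayak}]\label{f:dim}
If $M$ equally likely states are supported in a subspace of dimension $M'$, no measurement identifies the state with probability greater than $M'/M$.
\end{fact}

\begin{fact}[Overlap forces distinct outcomes]\label{f:spread}
Let $v=A^{-1/2}\sum_{a=1}^A\pm e_a$, where the $e_a$ are distinct standard basis vectors, and let $f=\bra v\rho\ket v$. Measuring $k+1$ copies of $\rho$ in the standard basis gives $k+1$ distinct vectors among the $e_a$ with probability at least $(f/2-k/A)_+^{k+1}$.
\end{fact}

\begin{proof}
For $J\subseteq[A]$ with $|J|\le k$, write $v=v_J+v'$, where $v_J$ contains the terms in $J$. Then
\begin{equation}
f\le2\bra{v_J}\rho\ket{v_J}+2\bra{v'}\rho\ket{v'}\le\frac{2k}{A}+2\sum_{a\notin J}\bra{e_a}\rho\ket{e_a}.
\end{equation}
Hence each successive measurement gives a new $e_a$ with conditional probability at least $f/2-k/A$.
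\end{proof}

\section{From input control to identical copies}\label{sec:copies}

We first show that identical copies are the only benefit of control. The reduction is Feldman's~\cite{Feldman}, analyzed by a stability argument as in~\cite{SSSS}. For later use we allow the state attached to an input to be random.

\begin{lemma}\label{lem:copies}
Suppose that $\C$ has a controlled learner with budget $n$ and error $\eps$. Let $(x_i,\omega_i)_{i=1}^{n_0}$ be i.i.d.\ pairs of an input and a state, and let $\bar\sigma=\E[\proj{x_1}\otimes\omega_1]$. There is a procedure, independent of the law of the pairs, that takes $(x_i,\omega_i^{\otimes n})_{i=1}^{n_0}$ and outputs $h\in\C$ with
\begin{equation}
\E R_{\bar\sigma}(h)\le\inf_\C R_{\bar\sigma}+\eps+4n/n_0 .
\end{equation}
\end{lemma}

\begin{proof}
Run the controlled learner. Answer a draw by $x_i$, for a uniformly random $i$. To answer a query $x$, scan $[n_0]$ in a fresh random order and return a copy of $\omega_i$ for the first $i$ with $x_i=x$. If there is no such $i$, return a fixed state. Given the pairs, this is a run on the source $\hat\sigma=n_0^{-1}\sum_i\proj{x_i}\otimes\omega_i$. Therefore
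\begin{equation}\label{eq:emp}
\E R_{\hat\sigma}(h)\le\eps+\E\inf_\C R_{\hat\sigma}\le\eps+\inf_\C R_{\bar\sigma}.
\end{equation}

Let $u_i$ be the probability that index $i$ is used in some answer, so that $\sum_iu_i\le2n$. Let $h^{(i)}$ be the output of a modified run in which scans skip $i$, and draws that select $i$ return a fixed input. It is independent of $(x_i,\omega_i)$. The two runs coincide until $i$ is used, so the laws of $(h,x_i,\omega_i)$ and $(h^{(i)},x_i,\omega_i)$ are within $u_i$ in total variation. With $\ell_i(h)=1-\Tr[\omega_ih(x_i)]$, we obtain
\begin{equation}
\E R_{\bar\sigma}(h)\le\E R_{\bar\sigma}(h^{(i)})+u_i=\E\,\ell_i(h^{(i)})+u_i\le\E\,\ell_i(h)+2u_i .
\end{equation}
Average over $i$ and use Eq.~\eqref{eq:emp}.
\end{proof}

\begin{corollary}[Commuting classes]\label{cor:comm}
If in addition $\C$ has coherence $0$, then some passive learner with $\lceil4n/\gamma\rceil$ samples has error $\eps+\gamma$, in any dimension.
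\end{corollary}

\begin{proof}
Measure $\rho(x_i)$ in the common eigenbasis of the $h(x_i)$, and let $\omega_i$ be the observed basis state. It can be copied, and $R_{\bar\sigma}=R_\sigma$ on $\C$.
\end{proof}

\section{Learning without identical copies}\label{sec:remove}

Throughout this section, $\C,n,\eps,r,L,\gamma$ are as in Theorem~\ref{th:upper}. We may assume $r\ge1$. Set
\begin{equation}\label{eq:params}
\eta=\frac1{\lceil41L/\gamma\rceil},\qquad\delta=\eta^2,\qquad n_0=\frac{4n}{\eta},\qquad T=\frac1\eta,\qquad q=n_0(nT+1).
\end{equation}
At each input, $\diag$ denotes the diagonal part in the basis that witnesses the coherence bound. Put $\Delta_h=h-\diag h$. Then $\|\Delta_h(x)\|\le1$ and $\Tr\Delta_h(x)^2\le r$.

By a minimax argument (Appendix~\ref{app:minimax}), it suffices to work on average over a known prior. We therefore fix a probability distribution $\pi$ on finitely many sources, each with finitely supported $\D$. All sample registers are then finite-dimensional. The \emph{average error} of a learner is $\E[R_\sigma(h)-\inf_\C R_\sigma]$ with $\sigma\sim\pi$.

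\subsection{Learners with advice}

\begin{defn}
\emph{Data of type $(t,S)$} consist of $t$ samples, a classical random seed with finite range that is independent of $\sigma$ and of the samples, and an advice register $\mathsf A$ of dimension at most $e^S$. Given $\sigma$, the seed and the $t$ inputs, the advice is in product with the samples. Its state may depend arbitrarily on these three things. A \emph{$(t,S)$-learner} is a choice of such data together with a measurement on them with outcomes in $\C$.
\end{defn}

By Lemma~\ref{lem:copies}, the advice $\bigotimes_i\rho(x_i)^{\otimes n}$ gives an $(n_0,n_0n\log d)$-learner with average error at most $\eps+\eta$.

\begin{lemma}[Replacing advice by samples]\label{lem:discard}
A $(t,S)$-learner can be turned into a passive learner with $t+\lceil S/\delta\rceil$ samples, increasing the average error by at most $\eta$.
\end{lemma}

\begin{proof}
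We may assume $S>0$. Apply Fact~\ref{f:chain} to $K=\lceil S/\delta\rceil$ further samples. For some $j<K$ we get $I(\mathsf A:\mathsf B|\mathsf C)\le\delta$, where $\mathsf C$ holds the seed and $t+j$ samples, and $\mathsf B$ is a fresh sample. The passive learner generates the seed, applies the channel of Fact~\ref{f:FR} to $\mathsf C$, and performs the measurement $\mathcal M$ of the given learner. The average of $1-R_\sigma(h)$ is the expectation of the effect $\int\mathcal M(dh)\otimes h$ on $\mathsf{ACB}$. It changes by at most $\sqrt\delta=\eta$.
\end{proof}

\subsection{Programmable subspaces}

\begin{defn}
A \emph{$(s,S)$-effect} is an effect $E$ acting on data of type $(s,S)$ and on one fresh sample $\mathsf{XH}$, called the \emph{probe}. It is required to be block diagonal in $\mathsf X$. Its \emph{weight} $w(E)$ is its acceptance probability for $\sigma\sim\pi$. Its \emph{size} is $\|\Tr_{\mathsf H}E\|$. An \emph{$s$-subspace} is such an effect that is a projector and uses neither seed nor advice.
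\end{defn}

If the $s$ samples were classical, an $s$-subspace would assign to each data set and each input a subspace of $\Hs$. The size would bound its dimension, and the weight would be the probability of finding the probe in it.

The next lemma removes advice from an effect with any number $K$ of further samples. Taking fewer samples only increases the size.

\begin{lemma}\label{lem:subspace}
Let $E$ be an $(s,S)$-effect of size at most $M$, and let $K\ge1$ be an integer. There is an $(s+K)$-subspace $\Pi$ with weight at least $w(E)-5\delta$ and size at most $M\delta^{-4}e^{S/(K\delta)}$.
\end{lemma}

\begin{proof}
By Fact~\ref{f:chain}, there is $j<K$ such that $I(\mathsf A:\mathsf{XH}|\mathsf C)\le S/K$, where $\mathsf C$ holds the seed and $s+j$ samples. With $\mathsf Y=\mathsf{CX}$, it follows that $I(\mathsf A:\mathsf H|\mathsf Y)\le S/K$. Let $\xi$ be the joint state averaged over $\pi$, and let $f_{\mathsf A},f$ be as in Fact~\ref{f:int}.

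Put $u_0=\log(M/\delta)$. Testing with $E$ shows that $f_{\mathsf A}(u)\ge w(E)-e^{-u}M\ge w(E)-\delta$ for $u\ge u_0$. The function $f_{\mathsf A}-f$ is continuous and nonnegative, and its integral is at most $S/K$. So it is at most $\delta$ at some $u\in[u_0,u_0+S/(K\delta)]$, and at this point $f(u)\ge w(E)-2\delta$.

The seed is in product with the rest of $\mathsf{YH}$, so we can drop it from $\mathsf Y$ without changing $f$. Let $P$ project onto the support of $(\xi_{\mathsf{YH}}-e^{-u}\xi_{\mathsf Y}\otimes\id)_+$. From
$0\le f(u)=\Tr[\xi P]-e^{-u}\Tr[\xi_{\mathsf Y}\Tr_{\mathsf H}P]$
we get
\begin{equation}
\Tr[\xi P]\ge w(E)-2\delta,\qquad \Tr[\xi_{\mathsf Y}\Tr_{\mathsf H}P]\le e^u .
\end{equation}

It remains to turn the second bound into an operator bound. Let $Q$ be the spectral projector of $\Tr_{\mathsf H}P$ for eigenvalues at most $e^u/\delta^2$. Markov's inequality gives $\Tr[\xi(\id-Q)]\le\delta^2$. By the gentle measurement lemma $\|\xi-Q\xi Q\|_1\le2\delta$, so $\Tr[\xi\,QPQ]\ge w(E)-4\delta$. Let $\Pi$ be the spectral projector of $QPQ$ for eigenvalues at least $\delta$. Then
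\begin{equation}
QPQ-\delta\id\le\Pi\le QPQ/\delta .
\end{equation}
Thus $w(\Pi)\ge w(E)-5\delta$ and $\Tr_{\mathsf H}\Pi\le e^u\delta^{-3}\id$. The operators $P$, $Q$ and $\Pi$ are block diagonal in $\mathsf X$ because $\xi$ is.
\end{proof}

\subsection{Making copies from sketches}

The part of a state that lies in a small subspace can be rebuilt from a short sketch, even if the sender does not know the subspace. This is a form of compression with quantum side information (compare~\cite{DW}). The sender knows the state, so the encoding need not be linear.

\begin{lemma}\label{lem:sketch}
Let $M\ge1$ and $m=\lceil M/\delta\rceil$. There are a random seed $G$ with finite range and maps $\rho\mapsto\rho_G$, from states on $\mathsf H$ to states on $\mathbb C^m$, with the following property. For every projector $\Pi$ on $\mathsf{CH}$ with $\Tr_{\mathsf H}\Pi\le M\id$, there are contractions $V_G$ from $\mathsf C\otimes\mathbb C^m$ to $\mathsf{CH}$ such that, for all states $\tau$ and $\rho$,
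\begin{equation}
\E_G\big\|V_G(\tau\otimes\rho_G)V_G^\dagger-\Pi(\tau\otimes\rho)\Pi\big\|_1\le6\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $G\ket i=\zeta_i\ket{b_i}$, where the $\zeta_i$ are uniform cube roots of unity, the $b_i$ are uniform in $[m]$, and all are independent. Then $G^\dagger G=\id+W$, where
\begin{equation}
W=\sum_{i\ne j:\,b_i=b_j}\bar\zeta_i\zeta_j\ket i\bra j .
\end{equation}
For $i\ne j$ and $k\ne l$, the product $\bar\zeta_i\zeta_j\bar\zeta_k\zeta_l$ has mean zero unless $(k,l)=(j,i)$. Hence
\begin{equation}\label{eq:moments}
\E[W\Pi W]=\frac1m\sum_{i\ne j}\ket i\bra j\Pi\ket j\bra i\le\frac Mm\id\le\delta\id,
\qquad
\E|\Tr[\rho W]|^2=\frac1m\sum_{i\ne j}|\rho_{ij}|^2\le\delta .
\end{equation}

Let $\rho_G$ be $G\rho G^\dagger$ normalized, or any state if $G\rho G^\dagger=0$. Put
\begin{equation}
Z=\Pi G^\dagger G\Pi=\Pi+\Pi W\Pi,\qquad g(z)=\max\{1,z\}^{-1/2},\qquad V_G=g(Z)\,\Pi G^\dagger .
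\end{equation}
Then $V_GV_G^\dagger=Zg(Z)^2\le\id$.

Let $\chi$ purify $\tau\otimes\rho$. We have $V_GG\chi=g(Z)(\Pi\chi+\Pi W\chi)$. Since $0\le g\le1$ and $1-g(z)\le|z-1|$,
\begin{equation}
\|V_GG\chi-\Pi\chi\|\le\|\Pi W\Pi\chi\|+\|\Pi W\chi\| .
\end{equation}
Let $\chi_G$ be $G\chi$ normalized, or any purification of $\tau\otimes\rho_G$ if $G\chi=0$. Then
$\|\chi_G-G\chi\|=\big|1-\|G\chi\|\big|\le|\Tr[\rho W]|$.
By Eq.~\eqref{eq:moments}, each of the three error terms has mean at most $\eta$. Thus $\E\|V_G\chi_G-\Pi\chi\|\le3\eta$. Finally, $\|\proj a-\proj b\|_1\le2\|a-b\|$ for vectors of norm at most $1$.
\end{proof}

Let $\Pi=\sum_x\proj x\otimes\Pi_x$ be an $s$-subspace of size at most $M$, where $M\ge r$. A \emph{block} is a set of $s$ unused samples. To \emph{decode at $x$} means to take a block and a sketch of $\rho(x)$ with a fresh seed, and to apply the two-outcome instrument whose success operator is the contraction $V_G$ for $\Pi_x$. On success we keep the register $\mathsf H$.

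\begin{algo}[The learner $\mathcal B_\Pi$]\label{alg}
\leavevmode\\
\textbf{Input:} $n_0$ samples $(x_i,\rho(x_i))$ and $q$ blocks.\\
\textbf{Advice:} $nT$ sketches of each $\rho(x_i)$, with independent seeds.
\begin{enumerate}
\item For each $i$, measure $\{\Pi_{x_i},\id-\Pi_{x_i}\}$ on a block together with $\rho(x_i)$.
\item If the outcome is $\id-\Pi_{x_i}$, measure the output register of sample $i$ in the basis for $x_i$. Prepare $n$ copies of the observed basis state.
\item If the outcome is $\Pi_{x_i}$, prepare $n$ states independently as follows. Decode at $x_i$ up to $T$ times and keep the first success. If all attempts fail, use $\id/d$.
\item Apply the procedure of Lemma~\ref{lem:copies} to the inputs and the prepared states.
\end{enumerate}
\end{algo}

This is an $(n_0+qs,\,q\log\lceil M/\delta\rceil)$-learner. To measure how much a hypothesis $h$ notices the substitution of the states, define
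\begin{equation}\label{eq:res}
F_h=\tfrac12\big(h\Pi h+\Delta_h^2\big),\qquad
\res_\Pi(\sigma,h)=\Tr\big[\sigma^{\otimes(s+1)}(\id-\Pi)F_h(\id-\Pi)\big].
\end{equation}
Here $h$ and $\Delta_h$ act on the probe. Since $\Tr_{\mathsf H}[h\Pi h]\le\Tr_{\mathsf H}\Pi$ and $r\le M$, the operator $F_h$ is an effect with $\Tr_{\mathsf H}F_h\le M\id$.

\begin{lemma}\label{lem:simulate}
For each source $\sigma$ in the support of $\pi$ there is a source $\bar\sigma$ with the following properties.
\begin{enumerate}
\item The output $h'$ of $\mathcal B_\Pi$ on $\sigma$ satisfies $\E R_{\bar\sigma}(h')\le\inf_\C R_{\bar\sigma}+\eps+\eta$.
\item Every $h\in\C$ satisfies $|R_{\bar\sigma}(h)-R_\sigma(h)|\le13\eta+\sqrt{8\res_\Pi(\sigma,h)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\sigma$ and an input $x$. Let $\chi$ purify $\sigma^{\otimes s}\otimes\rho(x)$, and put $\chi_1=\Pi_x\chi$ and $\chi_0=\chi-\chi_1$. Let $\alpha_1,\alpha_0$ be the subnormalized marginals of these two vectors on $\mathsf H$, and let $p=\Tr\alpha_1$. Let $\beta$ be the state produced by one preparation in Step~3, averaged over its seeds and blocks.

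Steps~1--3 produce $(x_i,\omega_i^{\otimes n})$ for i.i.d.\ pairs $(x_i,\omega_i)$, where $\omega_i$ is a basis state or $\beta$. The conditional mean of $\omega_i$ given $x_i=x$ is
\begin{equation}
\bar\rho(x)=p\beta+\diag\alpha_0 .
\end{equation}
Together with $\D$ this defines $\bar\sigma$, and the first claim is Lemma~\ref{lem:copies}.

Let $\tilde\alpha$ be the subnormalized output of one decoding attempt, and let $\tilde p=\Tr\tilde\alpha$. Lemma~\ref{lem:sketch} gives $|\tilde p-p|\le\|\tilde\alpha-\alpha_1\|_1\le6\eta$. All $T$ attempts fail with probability $(1-\tilde p)^T$, so
$\|\tilde p\beta-\tilde\alpha\|_1\le2\tilde p(1-\tilde p)^T\le1/T=\eta$.
Therefore $\|p\beta-\alpha_1\|_1\le13\eta$.

It remains to compare $\rho(x)$ with $\alpha_1+\diag\alpha_0$. Writing $h$ and $\Delta_h$ for their values at $x$, we have
\begin{align}
\big|\Tr[h(\rho(x)-\alpha_1-\diag\alpha_0)]\big|
&=\big|2\operatorname{Re}\bra{\chi_1}h\ket{\chi_0}+\bra{\chi_0}\Delta_h\ket{\chi_0}\big|\nonumber\\
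&\le2\|\chi_1\|\,\|\Pi_xh\chi_0\|+\|\chi_0\|\,\|\Delta_h\chi_0\|\nonumber\\
&\le2\big(\|\Pi_xh\chi_0\|^2+\|\Delta_h\chi_0\|^2\big)^{1/2}.
\end{align}
The mean over $x\sim\D$ of the expression in parentheses is $2\res_\Pi(\sigma,h)$. Jensen's inequality gives the second claim.
\end{proof}

\subsection{Shortening the advice}

We need a subspace whose residual is small for two learners. A small residual for the old learner ensures that its hypothesis remains good on $\bar\sigma$. A small residual for $\mathcal B_\Pi$ ensures that the hypothesis found on $\bar\sigma$ is good on $\sigma$. The second requirement is circular, since $\mathcal B_\Pi$ depends on $\Pi$. We meet it by enlarging $\Pi$ whenever either residual is large. Each enlargement increases the weight, so the process stops.

\begin{proposition}[Shortening the advice]\label{prop:shorten}
Let $\mathcal A$ be a $(t,S)$-learner with $t\ge n_0$, and let $K\ge q/\delta^2$ be an integer. There is a $(t',S')$-learner with
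\begin{equation}
t'=(q+1)^{1/\delta}(t+K),\qquad S'=\frac{3q}{\delta^2}\Big(\frac SK+\log 2r\Big),
\end{equation}
whose average error exceeds that of $\mathcal A$ by at most $\eps+41\eta$.
\end{proposition}

\begin{proof}
We construct $s_j$-subspaces $\Pi_j$ of size at most $M_j$, starting from $\Pi_0=0$, $s_0=0$ and $M_0=r$. Put $u_j=\log(2M_j/\delta)$, so that $\mathcal B_{\Pi_j}$ is an $(n_0+qs_j,\,qu_j)$-learner. The \emph{residual} of a learner at stage $j$ is $\E\res_{\Pi_j}(\sigma,h)$, where $\sigma\sim\pi$ and $h$ is its output on $\sigma$. We stop when $\mathcal A$ and $\mathcal B_{\Pi_j}$ both have residual at most $6\delta$.

\textbf{Increasing the weight.} Suppose that one of the two learners has a larger residual, and let $\mathcal M$ be its measurement. On its data, a separate block of $s_j$ samples and a probe, define
\begin{equation}
F=\int\mathcal M(dh)\otimes F_h,\qquad E=\Pi_j+(\id-\Pi_j)F(\id-\Pi_j),
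\end{equation}
where $F_h$ is built from $\Pi_j$ as in Eq.~\eqref{eq:res}. Both operators are effects. Given $\sigma$, the data of the learner are in product with the block and the probe. So $w(E)$ equals $w(\Pi_j)$ plus the residual, and $w(E)>w(\Pi_j)+6\delta$. Moreover,
\begin{equation}
(\id-\Pi_j)F(\id-\Pi_j)\le2F+2\Pi_jF\Pi_j\le2F+2\Pi_j,
\end{equation}
so $E$ has size at most $5M_j$. It uses at most $(q+1)s_j+t$ samples and advice of length at most $S+qu_j$. Lemma~\ref{lem:subspace} gives $\Pi_{j+1}$ with $w(\Pi_{j+1})>w(\Pi_j)+\delta$ and
\begin{equation}\label{eq:rec}
s_{j+1}=(q+1)s_j+t+K,\qquad M_{j+1}=5M_j\,\delta^{-4}e^{(S+qu_j)/(K\delta)} .
\end{equation}
Weights are at most $1$, so we stop at some $j<1/\delta$. The new learner is $\mathcal B_{\Pi_j}$.

\textbf{Error analysis.} Let $h$ and $h'$ be the outputs of $\mathcal A$ and $\mathcal B_{\Pi_j}$. For either of them, Lemma~\ref{lem:simulate} and Jensen's inequality bound the mean of $|R_{\bar\sigma}-R_\sigma|$ by $13\eta+\sqrt{48\delta}\le20\eta$. Averaging over $\pi$,
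\begin{equation}
\E R_\sigma(h')\le\E R_{\bar\sigma}(h')+20\eta\le\E R_{\bar\sigma}(h)+\eps+21\eta\le\E R_\sigma(h)+\eps+41\eta .
\end{equation}

\textbf{Resources.} By Eq.~\eqref{eq:rec}, $n_0+qs_j=n_0+((q+1)^j-1)(t+K)\le t'$. Since $q/(K\delta)\le\delta\le1/5$, the same equation gives
\begin{equation}
u_{i+1}\le(1+\delta)u_i+\frac{S}{K\delta}+5\log\frac1\delta .
\end{equation}
Using $(1+\delta)^j\le e$ and $u_0=\log2r+\log(1/\delta)$, we obtain
\begin{equation}
u_j\le e\Big(\frac{S}{K\delta^2}+\log2r+\frac6\delta\log\frac1\delta\Big)\le\frac{3}{\delta^2}\Big(\frac SK+\log2r\Big).
\end{equation}
The last step uses $r\ge1$ and $\delta\le82^{-2}$. Hence $qu_j\le S'$.
\end{proof}

\subsection{Removing input control (Proof of Theorem~\ref{th:upper})}

Start with the learner of Lemma~\ref{lem:copies}, which has $t_1=n_0$, $S_1=n_0n\log d$ and average error at most $\eps+\eta$. Put
\begin{equation}
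b=3q/\delta^2,\qquad\Lambda=\max\{1,(\log d)^{1/L}\},\qquad K=\lceil2b\Lambda\rceil,
\end{equation}
and apply Proposition~\ref{prop:shorten} $L-1$ times. We have $S_1\le q\Lambda^L$ and $S_{i+1}\le S_i/(2\Lambda)+b\log2r$. We also have $t_1\le K$. Therefore
\begin{equation}
S_L\le q\Lambda+2b\log2r,\qquad t_L\le\big(2(q+1)^{1/\delta}\big)^{L-1}K .
\end{equation}
Lemma~\ref{lem:discard} now gives a passive learner with $N=t_L+\lceil S_L/\delta\rceil$ samples. Its average error is at most
\begin{equation}
(\eps+\eta)+(L-1)(\eps+41\eta)+\eta\le L\eps+\gamma .
\end{equation}
By Eq.~\eqref{eq:params}, $q=O(n^2L^2/\gamma^2)$ and $1/\delta=O(L^2/\gamma^2)$, so $N$ satisfies Eq.~\eqref{eq:main}. For $L=1$ no shortening takes place, and $N=n_0+\lceil n_0n\delta^{-1}\log d\rceil=O(n^2\gamma^{-3}\log d)$.

The number $N$ does not depend on $\pi$. Lemma~\ref{lem:minimax} therefore gives a single passive learner with error $L\eps+\gamma$ on every source. \qed

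\section{Classes that need identical copies}\label{sec:classes}

\subsection{A strict hierarchy (Proof of Theorem~\ref{th:hier})}

\textbf{The class.} Fix $k$ and a prime $p$, and put $m=\lfloor p^{1/3}\rfloor$. Let $\mathcal I$ be the set of $k$-tuples $c=(c_1,\dots,c_k)$ of polynomials over $\F_p$ of degree less than $m$. Put $B=p^{km+1}$. A \emph{key} is a string $\theta\in[B]^{\mathcal I}$.

For $x,a\in\F_p$, the \emph{share} $\theta^{x,a}$ is obtained from $\theta$ by replacing coordinate $c$ with a blank whenever $a\in\{c_1(x),\dots,c_k(x)\}$. At a fixed $x$, each coordinate is blank in at most $k$ shares. Hence any $k+1$ shares at $x$ with distinct indices $a$ determine $\theta$.

Let $\Hs_p$ have an orthonormal basis indexed by pairs of an element of $\F_p$ and a string with blanks. Reading $x\in\mathbb N$ modulo $p$, define
\begin{equation}
\ket{v_\theta(x)}=\frac1{\sqrt p}\sum_{a\in\F_p}\ket{a,\theta^{x,a}},\qquad h_\theta(x)=\proj{v_\theta(x)} .
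\end{equation}
Two distinct keys have the same share for at most $k$ indices $a$, so
\begin{equation}\label{eq:overlap}
|\langle v_\theta(x)|v_{\theta'}(x)\rangle|\le k/p\qquad(\theta\ne\theta').
\end{equation}
Let $\C_p=\{h_\theta\}$. The class of the theorem is $\C=\bigcup_p\C_p$, acting on $\bigoplus_p\Hs_p$.

\textbf{Learning from $k+1$ copies.} We estimate $\mu(h)=1-R_\sigma(h)$ to within $\eps$ for all $h\in\C$ at once, with failure probability $O(\eps)$. Returning an approximate maximizer of the estimates and rescaling $\eps$ then proves the first claim.

Consider first the hypotheses with $p\ge4k/\eps$, and call one \emph{heavy} if $\mu(h)\ge\eps$. Their vectors have pairwise overlaps at most $\eps/4$ at every input. If $M$ of them are heavy, Fact~\ref{f:gram} gives $M\eps\le1+M\eps/4$, so $M\le2/\eps$.

At each sampled input, measure the $k+1$ copies in the standard basis. If the outcomes are shares of one key with distinct indices, add that key to a list. By Fact~\ref{f:spread} and Jensen's inequality, each input adds a given heavy key with probability at least $(\eps/4)^{k+1}$. After $\lceil(4/\eps)^{k+1}\log(2/\eps^2)\rceil$ inputs, the list contains all heavy keys with probability at least $1-\eps$. Estimate $\mu$ for each listed hypothesis on its own fresh samples. Assign the estimate $0$ to the unlisted hypotheses with $p\ge4k/\eps$.

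Now consider each prime $p<4k/\eps$, and let $\tau=\sum_x\D(x)\proj{x\bmod p}\otimes\rho(x)$. For $h\in\C_p$, the value $\mu(h)$ is $1/p$ times a sum of $p^3$ matrix entries of $\tau$. It suffices to estimate every entry to within $\zeta=\eps/p^2$. At most $\zeta^{-2}$ diagonal entries exceed $\zeta^2$. Measuring $\mathrm{poly}(k/\eps)$ copies of $\tau$ in the standard basis reveals all their indices, except with probability $\eps^2/k$. Estimate the entries between observed indices one at a time on fresh copies. Estimate all others by $0$, which is accurate because $|\tau_{ij}|^2\le\tau_{ii}\tau_{jj}$.

By Hoeffding's inequality and a union bound, the whole procedure uses $(2/\eps)^{O(k)}$ inputs.

\textbf{Failure with $k$ copies.} Consider a $k$-copy learner with $N$ inputs. Choose $p$ with $m\ge N$ and $p^{2/3}\ge2k$. Let $\D$ be uniform on $[p]$, let $\theta$ be a uniform key, and let $\rho=h_\theta$. The optimal risk is $0$.

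Suppose that the inputs $x_1,\dots,x_N$ are distinct. The state $\bigotimes_i\ket{v_\theta(x_i)}^{\otimes k}$ is a superposition of basis vectors
\begin{equation}
\bigotimes_{i\le N,\;j\le k}\ket{a_{ij},\theta^{x_i,a_{ij}}}.
\end{equation}
For each array $(a_{ij})$, interpolation gives some $c\in\mathcal I$ with $c_j(x_i)=a_{ij}$ for all $i,j$. This coordinate is blank in all $kN$ shares. As $\theta$ varies, each array therefore contributes at most $B^{|\mathcal I|-1}$ basis vectors. All $B^{|\mathcal I|}$ possible states lie in a space of dimension at most $p^{kN}B^{|\mathcal I|-1}$. By Fact~\ref{f:dim}, no measurement finds $\theta$ with probability greater than $p^{kN}/B\le1/p$.

Let the learner output any state-valued function $\hat\rho$, and put $\mu_{\theta'}=\E_x\bra{v_{\theta'}(x)}\hat\rho(x)\ket{v_{\theta'}(x)}$. By Fact~\ref{f:gram} and Eq.~\eqref{eq:overlap}, at most $2p^{1/3}$ keys satisfy $\mu_{\theta'}\ge p^{-1/3}$. Guessing uniformly among them is a measurement. So, given distinct inputs, $\theta$ is among them with probability at most $2p^{-2/3}$. The inputs fail to be distinct with probability at most $N^2/p\le p^{-1/3}$. Altogether,
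\begin{equation}
\E\,\mu_\theta\le p^{-1/3}+2p^{-2/3}+p^{-1/3}\le4p^{-1/3}.
\end{equation}
Letting $p\to\infty$ proves the second claim. \qed

\medskip
\emph{Remark.} Both arguments apply to $\C_p$ alone. Its dimension is $d=p(B+1)^{p^{km}}$, so $\log\log d=\Theta(m\log m)$ for fixed $k$. At any fixed error below $1$, a $k$-copy learner for $\C_p$ thus needs $\Omega(\log\log d/\log\log\log d)$ inputs.

\subsection{Optimality of the exponents (Proof of Theorem~\ref{th:lower})}

\textbf{The class.} Let $A\ge4$ and $N$ be powers of two. We take $A=\Theta(L/\gamma^2)$ with a sufficiently large constant, and $N$ will be the number of passive samples. Put $\nu=AN\log_2A$. The input space is the field $\F$ with $2^\nu$ elements, which we also regard as bit strings. Fix distinct $\lambda_1,\dots,\lambda_A\in\F$.

A key is a tuple $\theta=(\theta_0,\dots,\theta_L)$. It defines unit vectors $v_0(x),\dots,v_L(x)$ in mutually orthogonal spaces $\Hs_0,\dots,\Hs_L$, called \emph{levels}.
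\begin{itemize}
\item The component $\theta_0\in\F$ is read as a table $[AN]\to[A]$. Let $\iota(x)\in[AN]$ be given by the first $\log_2(AN)$ bits of $x$. We set $\ket{v_0(x)}=\ket{\theta_0(\iota(x))}$ in $\Hs_0=\mathbb C^A$.
\item For $\ell\ge1$, regard the prefix $\theta_{<\ell}$ as a vector in $\F^{w_\ell}$. The component $\theta_\ell$ lists the coefficients of two polynomials $P_\ell:\F\to\F^{w_\ell}$ and $g_\ell:\F\to\F$ of degree at most $N$. With $g_\ell(x)_a$ denoting the $a$th bit of $g_\ell(x)$, we set
\begin{equation}
\ket{v_\ell(x)}=\frac1{\sqrt A}\sum_{a=1}^A(-1)^{g_\ell(x)_a}\ket{a,\;P_\ell(x)+\lambda_a\theta_{<\ell}},
\end{equation}
in the space $\Hs_\ell$ with basis $[A]\times\F^{w_\ell}$.
\end{itemize}
Any two distinct basis vectors in this sum determine $\theta_{<\ell}$ by subtraction.

Add a unit vector $v_*$ orthogonal to all levels, and put $\kappa=1-(L+1)\eps$. Suppressing the argument $x$, define
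\begin{equation}
\phi_\theta=\sqrt\kappa\,v_*+\sqrt\eps\sum_{\ell=0}^Lv_\ell,\qquad
h_\theta=\id-\proj{v_*}-\sum_{\ell=0}^L\proj{v_\ell}+\proj{\phi_\theta}.
\end{equation}
Then $h_\theta(x)$ is a projector of corank $L+1$ whose range contains $\phi_\theta(x)$.

We have $w_1=1$ and $w_{\ell+1}+1=(N+2)(w_\ell+1)$. The logarithm of the total dimension is therefore $O(\nu w_L)=O_{L,A}(N^L)$. Given $d$, choose the largest power of two $N$ for which the construction fits in dimension $d$, and let $h_\theta$ be the identity on the remaining dimensions. Then $N\ge c(\log d)^{1/L}$ for some $c=c(L,\gamma)>0$.

The values of a uniform polynomial of degree at most $N$ at $N+1$ distinct points are independent and uniform. For fixed $\theta_{<\ell}$ and uniform $\theta_\ell$, this gives two properties; the case $\ell=0$ of the first is immediate.
\begin{itemize}
\item[(P1)] For every $\ell$ and $x$, $\E\proj{v_\ell(x)}$ is the maximally mixed state on $\Hs_\ell$. In particular it is at most $\id/A$.
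\item[(P2)] For $\ell\ge1$, the vectors $v_\ell(x)$ have mean zero, and they are independent at any $N+1$ distinct inputs.
\end{itemize}

\textbf{Learning from two copies.} Start a list with one uniformly random key. At each of $A^3$ inputs, measure both copies in the standard basis. If the outcomes are $(a,y)$ and $(a',y')$ in the same level $\ell\ge1$ with $a\ne a'$, form the prefix $(y-y')/(\lambda_a-\lambda_{a'})$. Complete it with uniformly random components $\ell,\dots,L$, and add the resulting key to the list. Finally, use $\mathrm{poly}(A)$ fresh inputs to estimate all listed risks to within $1/A$, with failure probability $1/A$. Return the key with the smallest estimate.

Fix a source and an optimal key $\theta$, and let $f_\ell=\E_x\bra{v_\ell(x)}\rho(x)\ket{v_\ell(x)}$. Let $j$ be the largest $\ell\ge1$ with $f_\ell\ge4/A$, or $j=0$ if there is none. If $j\ge1$, then Fact~\ref{f:spread} and Jensen's inequality show that each input yields the prefix $\theta_{<j}$ with probability at least $A^{-2}$. So some input yields it, except with probability $e^{-A}\le1/A$. Let $\theta'$ be the key built from the first such input, or the initial random key if $j=0$. It agrees with $\theta$ below level $j$, and its other components are uniform.

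Write each $\rho(x)$ as a mixture of unit vectors $\psi$, and let
\begin{equation}
z=\big(\langle v_*|\psi\rangle,\langle v_0|\psi\rangle,\dots,\langle v_L|\psi\rangle\big),\qquad
u=(\sqrt\kappa,\sqrt\eps,\dots,\sqrt\eps).
\end{equation}
The loss of $h_\theta$ on $\psi$ is $\Phi(z)=\|z\|^2-|\langle u,z\rangle|^2$, and $\Phi$ is $2$-Lipschitz on the unit ball. Let $z'$ be the corresponding vector for $\theta'$. Let $z^{\le}$ be $z$ with the levels above $j$ set to zero, and let $z^{<}$ have level $j$ set to zero as well. The choice of $j$ and property (P1) give
\begin{equation}\label{eq:trunc}
\E\|z-z^{\le}\|^2\le\frac{4L}{A},\qquad\E\|z'-z^{<}\|^2\le\frac{L+1}{A},
\end{equation}
where the averages are over $x$, $\psi$ and the random components of $\theta'$.

Put $y=\langle v_j|\psi\rangle$ and $s=\langle u,z^<\rangle$, so that $|s|^2\le1-\eps$. Then
\begin{equation}\label{eq:onelevel}
\Phi(z^<)-\Phi(z^{\le})=2\sqrt\eps\operatorname{Re}(\bar sy)-(1-\eps)|y|^2\le\frac{\eps|s|^2}{1-\eps}\le\eps .
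\end{equation}
Equations~\eqref{eq:trunc} and~\eqref{eq:onelevel} give $\E R_\sigma(h_{\theta'})\le R_\sigma(h_\theta)+\eps+6\sqrt{(L+1)/A}$. Estimation and the two failure events add at most $4/A$. By the choice of $A$, the error is at most $\eps+\gamma$.

\textbf{Failure of passive learners.} Let $\D$ and $\theta$ be uniform, and let $\rho(x)=\proj{\phi_\theta(x)}$. The optimal risk is $0$. A passive learner sees inputs $x_1,\dots,x_N$ and outputs a key $\hat\theta$, with vectors $\hat v_\ell$. We evaluate it at an independent input $x_0$. Put $o_\ell=|\langle\hat v_\ell(x_0)|v_\ell(x_0)\rangle|$.

Call the inputs \emph{generic} if $x_0,\dots,x_N$ are distinct and $\iota(x_0)\ne\iota(x_i)$ for all $i\ge1$. They fail to be generic with probability at most $(N+1)^22^{-\nu}+1/A\le2/A$. Fix generic inputs and a level $\ell$.

Average the state of the $N$ samples over $\theta_L,\theta_{L-1},\dots,\theta_{\ell+1}$, in this order. By (P2), each average acts independently on the $N$ samples and removes the cross terms that involve its level. By (P1), it replaces that level with a maximally mixed state, which no longer depends on the lower components. After these averages, sample $i$ is in the state
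\begin{equation}
\proj{\phi_{\le\ell}(x_i)}+\eps\sum_{\ell'>\ell}\frac{\id_{\Hs_{\ell'}}}{\dim\Hs_{\ell'}},
\qquad\text{where }\ \phi_{\le\ell}=\sqrt\kappa\,v_*+\sqrt\eps\sum_{\ell'\le\ell}v_{\ell'},
\end{equation}
and the samples are in product. The law of $\hat\theta$ given $\theta_0,\dots,\theta_\ell$ therefore depends only on $\theta_{<\ell}$ and $v_\ell(x_1),\dots,v_\ell(x_N)$.

Given these, $v_\ell(x_0)$ still satisfies (P1). For $\ell\ge1$ this follows from (P2), and for $\ell=0$ it holds because $\iota(x_0)$ is a new table position. Hence $\E\,o_\ell^2\le1/A$ for generic inputs, and $\E\,o_\ell^2\le3/A$ overall.

The loss of $h_{\hat\theta}$ at $x_0$ is at least
\begin{equation}
|\langle v_*|\phi_\theta\rangle|^2-|\langle\phi_{\hat\theta}|\phi_\theta\rangle|^2
\ge\kappa-\Big(\kappa+\eps\sum_\ell o_\ell\Big)^2
\ge\kappa(1-\kappa)-2\eps\sum_\ell o_\ell .
\end{equation}
Since $(L+1)\eps\le1$, the expected risk is at least $\kappa(1-\kappa)-2\sqrt{3/A}$. This is at least $(L+1)\eps-(L+1)^2\eps^2-\gamma$, as claimed. \qed

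\appendix

\section{From known priors to all sources}\label{app:minimax}

\begin{lemma}\label{lem:minimax}
Let $\C$ be a class in finite dimension that is closed under pointwise limits. Suppose that for every prior on finitely many sources with finitely supported input distributions, some passive learner with $N$ samples has average error at most $\eps'$. Then a single passive learner with $N$ samples has error $\eps'$.
\end{lemma}

\begin{proof}
Since $\X$ is countable, $\C$ is compact and metrizable in the topology of pointwise convergence. A passive learner assigns to each $\vec x\in\X^N$ a POVM on $\Hs^{\otimes N}$ with outcomes in $\C$. These assignments form a convex set, which is compact in the product of the weak-$*$ topologies.

For a source with finitely supported $\D$, the risk is continuous on $\C$. The average error is therefore continuous and affine in the learner. It is also affine in the prior, and continuous in it for total variation. Sion's minimax theorem~\cite{Sion} allows the minimum over learners and the supremum over priors to be exchanged under these conditions. It gives one learner with error at most $\eps'$ on all sources with finitely supported $\D$.

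Such sources are dense in trace norm. For a fixed learner with $N$ samples, both $\E R_\sigma(h)$ and $\inf_\C R_\sigma$ are Lipschitz in $\sigma$ for this norm. The bound therefore holds for every source.
\end{proof}

\end{document}
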